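# A short convergence proof for the gradient projection method on hyperbolic space forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergmann, Ferreira, Németh and Zhu showed that every cluster point of the gradient projection method on a $\kappa$-hyperbolic space form is stationary, for constant and for backtracking step sizes, and they bounded its iteration complexity. We give a short, self-contained proof of these results with no loss in the constants. The main tool is a continuous scalar function that is positive at nonstationary points and, by the triangle inequality, never exceeds the length of the projected step. It replaces the continuity theory of the projection mapping and the fixed-point characterization of stationarity. The argument also applies to Hadamard manifolds.

## 1. Introduction

When nearest points in a closed convex set $C$ are easy to compute, a natural way to minimize a function $f$ over $C$ is to follow the negative gradient and then project. On a manifold, this leads from $p\in C$ to
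$$z=P_C\big(\exp_p(-\alpha\operatorname{grad}f(p))\big).$$
The next iterate is either $z$ or a point between $p$ and $z$ selected by Armijo's test [2]. The Euclidean theory is classical [5, Section 3.3].

Bergmann, Ferreira, Németh and Zhu [3] studied this method on hyperbolic space forms, with $f$ possibly nonconvex and $C$ possibly unbounded. Their main result is that all cluster points are stationary [3, Theorems 18 and 21], with accompanying complexity bounds [3, Theorems 19 and 23]. The closest later work, and the most streamlined treatment we know, is that of Ferreira, Gonçalves, González and Louzeiro [9]. It covers Hadamard manifolds and constant steps $\alpha<2/L$. Its backtracking result assumes that the initial trial steps are bounded away from zero, which the rule in [3] does not guarantee a priori. Related proximal gradient methods are analyzed in [4, 8]. Xu and Wu [12] consider a different iteration, which projects in tangent spaces.

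Both [3] and [9] first assemble a theory of the mapping $P_C$: it is single-valued, continuous, and satisfies a variational inequality. They combine that inequality with two triangle comparisons to obtain descent, identify stationary points with fixed points of $p\mapsto z$, and pass to the limit inside $P_C$. For backtracking, [3] also extracts limits of both step size sequences and separates two cases.

Our proof uses only the definition of a nearest point. We exhibit a continuous function $G$, positive at nonstationary points, such that
$$G(p)\le d(p,z)$$
for all admissible $\alpha$ at once. No limit of projections or of the parameters $\alpha_k$ is then needed. Curvature enters through one second derivative, which we compute directly. A single argument, without cases, covers the backtracking rules of [3] and [9]. It also closes a gap in [3], where the step preceding the accepted one is treated as rejected even if the first trial succeeded. We make explicit two conditions on which the proofs in [3] rely, namely continuity of the gradient and feasibility of the iterates. Remarks 1 and 2 show that neither can be omitted.

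Several ingredients are borrowed. The function $G$ is a variant of Fukushima's regularized gap function [10], with distances in place of squared distances. The estimate $G(p)\le d(p,z)$ uses the monotonicity along rays that underlies Busemann functions [6, Chapter II.8]. The inequality in Proposition 3(iii) is [3, Proposition 8], proved here more directly. Trapping iterates by comparing displacement with decrease is familiar from [1, 7].

Section 2 contains two calculus lemmas, and Section 3 treats the projected step. The main results are proved in Section 4 and applied to the center of mass in Section 5. Section 6 closes the paper.

### 1.1. Notation

We write $d$ for the Riemannian distance, $\log_p$ for the inverse of $\exp_p$, and $P_{pq}$ for parallel transport along the geodesic from $p$ to $q$. Throughout, $C$ is nonempty, closed and *convex*, meaning that it contains the geodesic segment between any two of its points. The function $d_C(y):=\min_{q\in C}d(y,q)$ is $1$-Lipschitz. The minimum is attained because closed balls are compact, and $P_C(y)$ denotes a point attaining it. Its uniqueness will not be used.

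## 2. Basic facts about $\kappa$-hyperbolic space forms

Fix $\kappa>0$, put $\langle x,y\rangle:=x_1y_1+\dots+x_ny_n-x_{n+1}y_{n+1}$, and let
$$\mathbb H^n_\kappa:=\{p\in\mathbb R^{n+1}:\ \langle p,p\rangle=-1/\kappa,\ p_{n+1}>0\}.$$
The tangent space at $p$ is $\{v:\langle p,v\rangle=0\}$, with metric $\langle\cdot,\cdot\rangle$, and
$$\cosh\big(\sqrt\kappa\,d(p,q)\big)=-\kappa\langle p,q\rangle,\qquad \exp_pv=\cosh(\sqrt\kappa\|v\|)\,p+\frac{\sinh(\sqrt\kappa\|v\|)}{\sqrt\kappa\|v\|}\,v. \tag{2.1}$$
In particular, $d(p,\exp_pv)=\|v\|$, and $\log_pq$ is a positive multiple of $q+\kappa\langle p,q\rangle p$.

The next two lemmas are standard. We prove them so that the analysis depends on no outside result.

**Lemma 1.** *Let $p,y\in\mathbb H^n_\kappa$, $\gamma(t):=\exp_p(tv)$ and $h(t):=\frac12d^2(y,\gamma(t))$. Then $h'(0)=-\langle\log_py,v\rangle$ and $h''\ge\|v\|^2$.*

*Proof.* If $y=\gamma(t_0)$ for some $t_0$, then $h(t)=\frac12\|v\|^2(t-t_0)^2$ and both claims are clear. Otherwise $r:=\sqrt\kappa\,d(y,\gamma)$ is positive and smooth, with $h=r^2/(2\kappa)$ and $\cosh r=-\kappa\langle y,\gamma\rangle$. Differentiating at $t=0$ and using (2.1) for $y=\exp_p(\log_py)$ gives
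$$r'\sinh r=-\kappa\langle y,v\rangle=-\kappa\,\frac{\sinh r}{r}\,\langle\log_py,v\rangle,$$
which is the first claim. Since $\gamma''=\kappa\|v\|^2\gamma$ in $\mathbb R^{n+1}$, we also have $r''\sinh r+r'^2\cosh r=\kappa\|v\|^2\cosh r$. Therefore
$$\kappa h''=r'^2+(r\coth r)\big(\kappa\|v\|^2-r'^2\big)\ge\kappa\|v\|^2,$$
because $r\coth r\ge1$ and $|r'|\le\sqrt\kappa\|v\|$. ∎

From now on, $f:\mathbb H^n_\kappa\to\mathbb R$ is differentiable and $\operatorname{grad}f$ is continuous on $C$. The following condition is assumed only where stated.

**(H1)** There is $L\ge0$ such that $\|\operatorname{grad}f(q)-P_{pq}\operatorname{grad}f(p)\|\le L\,d(p,q)$ for all $p,q\in C$.

**Lemma 2.** *There is a continuous function $\omega$ on $C\times C$ with $\omega(p,p)=0$ and*
$$f(q)\le f(p)+\langle\operatorname{grad}f(p),\log_pq\rangle+\omega(p,q)\,d(p,q).$$
*Under* (H1), *$\omega(p,q)\le\frac L2d(p,q)$.*

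*Proof.* With $\gamma(t):=\exp_p(t\log_pq)$, set
$$\omega(p,q):=\int_0^1\|\operatorname{grad}f(\gamma(t))-P_{p\gamma(t)}\operatorname{grad}f(p)\|\,dt.$$
The integrand is continuous in $(p,q,t)$, vanishes for $p=q$, and is at most $Lt\,d(p,q)$ under (H1). The inequality follows from $f(q)-f(p)=\int_0^1\langle\operatorname{grad}f(\gamma),\gamma'\rangle\,dt$ and Cauchy–Schwarz, since $\gamma'$ is parallel and has norm $d(p,q)$. ∎

## 3. Intrinsic projection of a gradient step

A point $p\in C$ is *stationary* if $\langle\operatorname{grad}f(p),\log_pq\rangle\ge0$ for all $q\in C$. As $\langle\operatorname{grad}f(p),p\rangle=0$, this agrees with the condition $\langle\operatorname{grad}f(p),q\rangle\ge0$ used in [3].

Fix $\hat\alpha>0$. For $p\in C$, define the *gap*
$$G(p):=d(p,\hat y)-d_C(\hat y),\qquad\text{where }\ \hat y:=\exp_p(-\hat\alpha\operatorname{grad}f(p)).$$
Being built from continuous functions, $G$ is continuous on $C$. The next proposition contains everything we need about projections.

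**Proposition 3.** *Let $p\in C$, $\alpha\ge\hat\alpha$, $y:=\exp_p(-\alpha\operatorname{grad}f(p))$ and $z:=P_C(y)$. Then:*

(i) *if $p$ is not stationary, then $G(p)>0$;*

(ii) *$G(p)\le d(p,z)$;*

(iii) *$\langle\operatorname{grad}f(p),\log_pz\rangle\le-d^2(p,z)/\alpha$.*

*Proof.* *Item (i).* Choose $q\in C$ with $\langle\operatorname{grad}f(p),\log_pq\rangle<0$. Lemma 1, applied to $\hat y$ and $v=\log_pq$, gives $h'(0)<0$. Thus some point of the segment from $p$ to $q$, which lies in $C$, is closer to $\hat y$ than $p$ is.

*Item (ii).* The point $\hat y$ lies on the segment from $p$ to $y$, so
$$d(p,\hat y)+d(\hat y,y)=d(p,y)\le d(p,z)+d_C(y)\le d(p,z)+d(\hat y,y)+d_C(\hat y).$$
Now cancel $d(\hat y,y)$.

*Item (iii).* Apply Lemma 1 to $y$ and $v=\log_pz$. The segment from $p$ to $z$ lies in $C$, so the minimum of $h$ on $[0,1]$ is attained at $1$. Hence
$$0\ge h'(1)\ge h'(0)+\|v\|^2=\alpha\langle\operatorname{grad}f(p),\log_pz\rangle+d^2(p,z).\qquad∎$$

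### 3.1. The Lorentz projection

Differentiating along a segment also gives the projection theorems [3, Theorems 13 and 14]. They are not used below. Let $K_C:=\{tq:\ q\in C,\ t\ge0\}$. Following [3], call $u\in K_C$ a *Lorentz projection* of $y$ if $\langle y-u,x-u\rangle\le0$ for all $x\in K_C$.

**Proposition 4.** *Let $y\in\mathbb H^n_\kappa$, $z\in C$ and $\lambda>0$. Then $\lambda z$ is a Lorentz projection of $y$ if and only if $d(y,z)=d_C(y)$ and $\lambda=-\kappa\langle y,z\rangle$.*

*Proof.* Testing with $x=0$ and $x=2\lambda z$ forces $\langle y-\lambda z,z\rangle=0$, that is, $\lambda=-\kappa\langle y,z\rangle$. For this $\lambda$, the definition reduces to
$$\langle y,q\rangle\le\lambda\langle z,q\rangle\qquad\forall q\in C. \tag{3.1}$$
Since $\lambda\langle z,q\rangle\le-\lambda/\kappa=\langle y,z\rangle$, condition (3.1) implies that $z$ maximizes $\langle y,\cdot\rangle$ on $C$. By (2.1), this means $d(y,z)=d_C(y)$. Conversely, differentiating at such a maximizer along the segment towards $q$ gives $\langle y,q+\kappa\langle z,q\rangle z\rangle\le0$, which is (3.1). ∎

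## 4. Gradient projection method on $\kappa$-hyperbolic space forms

We now minimize $f$ over $C$, assuming $f^*:=\inf_Cf>-\infty$.

### 4.1. The method with constant step size

> **Algorithm 1.** Given $p_0\in C$ and $\alpha>0$, set $p_{k+1}:=P_C\big(\exp_{p_k}(-\alpha\operatorname{grad}f(p_k))\big)$ for $k=0,1,\dots$

Stationarity and complexity follow from the same estimate.

**Theorem 5.** *Assume* (H1) *and $\Gamma:=1/\alpha-L/2>0$. Then every cluster point of the sequence generated by Algorithm 1 is stationary, and for all $N\ge0$,*
$$\min_{0\le k\le N}d(p_k,p_{k+1})\le\sqrt{\frac{f(p_0)-f^*}{\Gamma(N+1)}}.$$

*Proof.* Lemma 2 and Proposition 3(iii) give $\Gamma d^2(p_k,p_{k+1})\le f(p_k)-f(p_{k+1})$. Hence $\Gamma\sum_kd^2(p_k,p_{k+1})\le f(p_0)-f^*$, which yields the bound. With $\hat\alpha=\alpha$, Proposition 3(ii) gives $G(p_k)\le d(p_k,p_{k+1})\to0$. So $G\le0$ at every cluster point, and Proposition 3(i) applies. ∎

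This contains [3, Theorems 18 and 19], where $\alpha<1/L$ and $\Gamma$ is replaced by the smaller number $(1-\alpha L)/(2\alpha)$. The range of $\alpha$ and the constant above are those of [9].

### 4.2. The method with backtracking step size

> **Algorithm 2.** Fix $\rho,\beta\in(0,1)$, $\tau\in(0,1]$, $0<\hat\alpha\le\bar\alpha$ and $p_0\in C$. Put $s_{-1}:=\tau$. For $k=0,1,\dots$:
>
> 1. Choose $\alpha_k\in[\hat\alpha,\bar\alpha]$. Set $z_k:=P_C\big(\exp_{p_k}(-\alpha_k\operatorname{grad}f(p_k))\big)$ and $\gamma_k(s):=\exp_{p_k}(s\log_{p_k}z_k)$.
> 2. Choose a first trial step $\tau_k$ with $\min\{\tau,s_{k-1}\}\le\tau_k\le1$.
> 3. Let $s_k$ be the first number $s$ among $\tau_k,\beta\tau_k,\beta^2\tau_k,\dots$ that satisfies
> $$f(\gamma_k(s))\le f(p_k)+\rho s\langle\operatorname{grad}f(p_k),\log_{p_k}z_k\rangle. \tag{4.1}$$
> 4. Set $p_{k+1}:=\gamma_k(s_k)$.

Step 2 allows first trials bounded away from zero, as in [9]. It also allows first trials inherited from the previous iteration, as in [3]; see Remark 1. Write $d_k:=d(p_k,z_k)$, so that $d(p_k,p_{k+1})=s_kd_k$. We first record what passing and failing the test imply.

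**Lemma 6.** *Algorithm 2 is well defined, its iterates lie in $C$, and*
$$f(p_k)-f(p_{k+1})\ge\rho s_kd_k^2/\bar\alpha. \tag{4.2}$$
*If $s\in(0,1]$ violates* (4.1), *then*
$$0<(1-\rho)d_k<\bar\alpha\,\omega(p_k,\gamma_k(s)). \tag{4.3}$$

*Proof.* Let $p_k\in C$. If $s\in(0,1]$ violates (4.1), then Proposition 3(iii) and Lemma 2 give
$$(1-\rho)d_k^2/\bar\alpha\le-(1-\rho)\langle\operatorname{grad}f(p_k),\log_{p_k}z_k\rangle<\omega(p_k,\gamma_k(s))\,d_k,$$
whence (4.3). Its right side tends to $0$ with $s$, so Step 3 terminates. Convexity gives $p_{k+1}\in C$, and (4.2) follows from (4.1) and Proposition 3(iii). ∎

The next theorem does not require (H1).

**Theorem 7.** *Every cluster point of the sequence generated by Algorithm 2 is stationary.*

*Proof.* Suppose that a cluster point $\bar p$ is not stationary. By Proposition 3(i),(ii) and the continuity of $G$, there is $\delta>0$ such that $d_k\ge\delta$ whenever $d(p_k,\bar p)<\delta$. By (4.2), $f(p_k)$ decreases to $f(\bar p)$. Put
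$$V_k:=d(p_k,\bar p)+\frac{\bar\alpha}{\rho\delta}\big(f(p_k)-f(\bar p)\big),$$
so that $V_k\ge d(p_k,\bar p)$ and $\liminf V_k=0$. If $V_k<\delta$, then $d_k\ge\delta$, and the triangle inequality and (4.2) give
$$V_{k+1}-V_k\le s_kd_k-s_kd_k^2/\delta\le0.$$
Hence $V_k\to0$. Consequently $p_k\to\bar p$, $d_k\ge\delta$ for large $k$, and $s_k=d(p_k,p_{k+1})/d_k\to0$.

Since the $s_k$ are positive and tend to zero, $s_k<\min\{\tau,s_{k-1}\}\le\tau_k$ for infinitely many $k$. For these $k$, the step $s_k/\beta$ was tried and rejected. Moreover, $\gamma_k(s_k/\beta)\to\bar p$, because its distance from $p_k$ is $d(p_k,p_{k+1})/\beta$. In the limit, (4.3) gives $(1-\rho)\delta\le\bar\alpha\,\omega(\bar p,\bar p)=0$, a contradiction. ∎

Under (H1), the same two inequalities bound the iteration complexity.

**Theorem 8.** *Assume* (H1) *and let $\bar s:=\min\{\tau,\,2\beta(1-\rho)/(\bar\alpha L)\}$, with $\bar s:=\tau$ if $L=0$. Then, for all $N\ge0$,*
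$$\min_{0\le k\le N}d(p_k,z_k)\le\sqrt{\frac{\bar\alpha\,(f(p_0)-f^*)}{\rho\bar s\,(N+1)}}.$$

*Proof.* Either $s_k=\tau_k\ge\min\{\tau,s_{k-1}\}$, or $s_k/\beta$ was rejected. In the second case, (4.3) and Lemma 2 give $1-\rho<\bar\alpha Ls_k/(2\beta)$. By induction, $s_k\ge\bar s$ for all $k$. Now sum (4.2) over $0\le k\le N$. ∎

The following remarks match our hypotheses with those of [3]. In the examples, $\mathbb H^1_\kappa$ is identified with $\mathbb R$ by arc length.

**Remark 1.** The rule in [3] starts from $\theta_0\in(0,1)$, tries the steps $\beta^\ell\theta_k$ for $\ell\in\mathbb N$, and sets $\theta_{k+1}=s_k/\beta$. Take $\tau=\beta\theta_0$. Then $\bar s=\beta\min\{\theta_0,2(1-\rho)/(\bar\alpha L)\}$, so Theorem 8 has exactly the constant of [3, Theorem 23]. Both conventions for $\mathbb N$ are covered.

If $\ell$ starts at $1$, the rule is Algorithm 2 with $\tau_k=s_{k-1}$.

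If $\ell$ starts at $0$, then $\tau_k=s_{k-1}/\beta$, which may exceed $1$. Capping it at $1$ gives Algorithm 2 again. Without the cap, Theorems 7 and 8 still hold for every run whose iterates lie in $C$. Indeed, apart from feasibility, the bound $\tau_k\le1$ served only to apply (4.3) to $s_k/\beta$. In Theorem 7 we have $s_k/\beta\le1$ for large $k$ anyway. In Theorem 8, the case $s_k/\beta>1$ gives $s_k>\beta>\tau\ge\bar s$ directly.

An uncapped run that leaves $C$ may fail to define a sequence at all. For $f(x)=x$, $C=[0,1]$, $p_0=1$, $\alpha_k=1$, $\theta_0=3/4$ and $\beta=1/2$, one finds $p_1=1/4$ and $p_2=-1/8$. At $p_2$, every positive step violates (4.1).

**Remark 2.** In [3], $f$ is called differentiable, and the proofs use continuity of its gradient. Condition (H1) implies this continuity on $C$, and Theorem 7 is false without it. To see this, take $C=[-1,1]$, $f(0)=0$ and
$$f(x)=x+\Big(1-\frac{x^2}{1+|x|}\Big)\frac{x^2}{2\pi}\sin\frac{2\pi}{x}\qquad(x\ne0).$$
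This function is differentiable, with $f'(0)=1$. At $p_k=1/(k+1)$ we have $f(p_k)=p_k$ and $f'(p_k)=p_k-p_{k+1}\in(0,1)$. With $\alpha_k=2$ and $\tau_k=\tau=1/2$, every first trial is accepted and the algorithm generates $(p_k)$. Its limit $0$ is not stationary.

## 5. The constrained center of mass

Let $\zeta(p):=\sum_{i=1}^m\mu_id^\sigma(p,q_i)$, where $q_i\in\mathbb H^n_\kappa$, $\mu_i>0$ and $\sigma\ge2$. We recover [3, Theorem 26].

**Corollary 9.** *For $f=\zeta$, the sequence generated by Algorithm 2 converges to the unique minimizer of $\zeta$ on $C$.*

*Proof.* The function $t\mapsto t^{\sigma/2}$ is $C^1$, convex and strictly increasing on $[0,\infty)$. Hence $\zeta$ is $C^1$ and, by Lemma 1, strictly convex along nonconstant geodesics. Any stationary point is therefore the unique minimizer on $C$. By (4.2), the iterates remain in a sublevel set of $\zeta$, which is compact. By Theorem 7, their only cluster point is that minimizer. ∎

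## 6. Conclusions

The convergence theorems of [3] follow from two calculus lemmas and the three inequalities of Proposition 3. Their proofs use the hyperboloid model only through Lemma 1. On any Hadamard manifold, $\frac12d^2(y,\cdot)$ is smooth, has gradient $-\log_py$ at $p$, and has Hessian at least the identity [11, Section 6.2]. Thus Lemma 1 holds there, and Theorems 5, 7 and 8 and Corollary 9 carry over with the same proofs. In particular, the argument also proves the stationarity results of [9] and complexity bounds of the same order.
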